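# The Cost of Strictly Constrained Diffusion Sampling: Signed Multipliers and Families of Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models are often required to obey physical laws exactly, without retraining. We determine which equality constraints can be imposed without bias when the data are only assumed to be bounded. First, every such model can be conditioned on its mass and energy with polynomially many score evaluations, however multimodal the data and however rare the prescribed values. The method combines finitely many Lagrange multipliers with coefficients of both signs. It needs polynomially many correct bits of the score, and we prove that this number of bits has the optimal order. Second, we classify all compact connected real-analytic constraint manifolds. At final noise level $\sigma$, the optimal number of score evaluations is $\sigma^{-\Theta(k)}$, where the integer $k$ is read from the multiplicities of the principal curvatures. Apart from low-dimensional manifolds, the inexpensive constraints are swept out by round spheres of small codimension. The lower bounds are unconditional and hold for randomized algorithms with exact scores. In particular, replacing the energy sphere by a well-conditioned ellipsoid can make the cost exponential in the dimension.

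## 1 Introduction

A generative model of a physical system is often reused under constraints that were unknown during training, such as a prescribed mass or energy. The appropriate output is then a sample of the model conditioned on the constraint. A projection makes any sample feasible, but it may give the wrong weights to the feasible states.

Blanke et al. (2025) pose the problem of achieving both feasibility and the correct conditional law, for an arbitrary constraint set, from the unconstrained score. Their algorithm, CASAL, couples a free variable to a feasible copy and adjusts a Lagrange multiplier. Its convergence analysis assumes a convex potential and a convex constraint, whereas its main applications involve multimodal or learned priors and the non-convex constraint of fixed energy. Conditioning a general diffusion model is known to be hard for some linear observations (Gupta et al., 2024). This leaves open whether conservation laws are hard, and which property of a constraint decides the matter.

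**Contributions.** We show that mass and energy can be imposed on every diffusion model of bounded data, with strict feasibility and total variation error $\varepsilon$. The number of score calls is polynomial in the dimension, the signal-to-noise ratio and $\log(1/\varepsilon)$ (Theorem 1). We determine the score accuracy that this requires (Theorem 2). We then find the optimal number of calls for every compact connected real-analytic constraint manifold, up to a universal factor in the exponent (Theorem 3). As applications, latent energy constraints and ellipsoidal obstacles can require exponentially many calls (Theorem 4), while quadratic rewards of fixed rank and either sign require only polynomially many (Corollary 2).

## 2 Problem formulation of zero-shot constrained sampling

We work in $\mathbb R^d$ with $d\ge2$. The closed ball of radius $R$ about the origin is $B_R$. The letter $K$ denotes sufficiently large universal constants, which may change between occurrences.

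**Diffusion prior.** Let $p_0$ be any probability measure on $B_R$, and let $p_t=p_0*\mathcal N(0,tI)$. A diffusion model stopped at noise level $\sigma\le R$ represents the density $p:=p_{\sigma^2}$.

**Constrained target distribution.** A constraint is a compact set $\mathcal C\subset B_R$ with a reference probability measure $\nu$, usually normalized surface measure or volume. The target is
$$
p_{\mathcal C}(dz)\propto p(z)\,\nu(dz).
$$
It is the $z$-marginal of the split law proportional to $p_0(dx)e^{-\rho|x-z|^2/2}\nu(dz)$, with coupling $\rho=\sigma^{-2}$. We assume no lower bound on the probability that $p$ gives to a neighborhood of $\mathcal C$.

**Example 2.1** [Mass and energy]. The set $\{z:\sum_i z_i=M_0,\ |z|^2=E\}$ is a round sphere of codimension two, unless it is empty or a point.

**Access to the model.** A score call at $(y,t)$, with $t\ge\sigma^2$, returns a vector $\hat s$ such that
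$$
\sigma\,|\hat s-\nabla\log p_t(y)|\le\zeta .
$$
We call $\zeta$ the accuracy. Scores are exact if $\zeta=0$.

**Objective.** A sampler knows $R,\sigma,\mathcal C,\nu$, may be randomized and adaptive, and learns about $p_0$ only through score calls. It has error $\varepsilon$ if its output is within $\varepsilon$ of $p_{\mathcal C}$ in total variation, for every $p_0$ and all admissible answers. Its cost is the largest number of calls it makes. Operations involving only the constraint, including projections, are free.

## 3 Signed multipliers for strictly constrained sampling

In this section, we treat constraints that depend on the energy and on a few linear statistics.

**Definition 1.** A measure is *$r$-symmetric* if there is a subspace of dimension at most $r$ such that the measure is invariant under every orthogonal map fixing that subspace pointwise. We always take $r\ge1$.

The uniform measure in Example 2.1 is $1$-symmetric. Until Theorem 1, we rescale so that $\sigma=1$ and $R\ge1$.

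### 3.1 Multipliers as score evaluations

Let $\pi\propto e^{-|x|^2/2}p_0$ be a probability measure, and set
$$
M(v,s)=\mathbb E_\pi\, e^{\langle v,x\rangle+s|x|^2}.
$$
Here $v$ is a multiplier for linear statistics and $s$ is a multiplier for the energy. Expanding the Gaussian kernel gives, for $0\le s<1/2$ and $t=(1-2s)^{-1}$,
$$
\nabla_v\log M(v,s)=tv+t\,\nabla\log p_t(tv),
\qquad
\frac{p(z)}{p(0)}=e^{-|z|^2/2}M(z,0). \tag{3.1}
$$
Thus changing the energy multiplier amounts to changing the noise level.

**Proposition 1** [Partition functions from scores]. Let $0\le s\le1/8$, $H\ge R|v|+R^2$ and $0<\xi<1/2$. Then $\log M(v,s)$ can be computed within $\xi$ from $O(dH\log(H/\xi))$ calls of accuracy $(\xi/(dH))^K$.

A positive combination of exponential tilts is log-convex in the mass and energy, so it cannot single out an interior value of either. Allowing both signs removes this restriction.

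**Proposition 2** [Signed multipliers]. Let $\nu$ be an $r$-symmetric probability measure on $B_R$. For $0<\xi<1/2$, set $J=\lceil10^4(rR^2+\log(1/\xi))\rceil$. There are $(J+1)^{r+1}$ real triples $(c_\alpha,v_\alpha,s_\alpha)$ with
$$
|v_\alpha|\le\sqrt{rJ},\qquad 0\le s_\alpha\le\tfrac18,\qquad \sum_\alpha|c_\alpha|\le e^{KrJ},
$$
such that, for all $x\in B_R$,
$$
\Big|\int e^{\langle x,z\rangle}\nu(dz)-\sum_\alpha c_\alpha e^{\langle v_\alpha,x\rangle+s_\alpha|x|^2}\Big|\le\xi e^{-R^2}. \tag{3.2}
$$

The integral in (3.2) is at least $e^{-R^2}$, so this is a relative error bound. It therefore survives integration against any prior.

**Corollary 1** [Evidence of a constraint]. For every nonzero finite $r$-symmetric measure $\nu$ on $B_R$, the number $\int p\,d\nu/p(0)$ can be computed to relative error $2\xi$ from $d(KJ)^{r+4}$ calls of accuracy $d^{-K}e^{-KrJ}$.

### 3.2 The sampler

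We reveal the feasible variable through increasingly precise Gaussian observations. Define
$$
\nu_{y,T}(dz)=e^{\langle y,z\rangle-T|z|^2/2}\nu(dz),
\qquad
\Lambda(y,T)=\frac1{p(0)}\int p\,d\nu_{y,T}.
$$
The measure $\nu_{y,T}$ is $(r+1)$-symmetric, because only the sum $y$ of the observations enters it. Corollary 1 therefore applies at every step.

> **Algorithm 1** Signed multiplier sampling
>
> **input** score, reference measure $\nu$, radius $R$, error $\varepsilon$
>
> **initialize** $\ell=\lceil K\log(dR/\varepsilon)\rceil$, $h=1/(R^2\ell)$, $N=\lceil10dR^4\ell^2\rceil$, $y=0$, $T=0$
>
> 1. Repeat $N$ times:
>    - Propose $w\sim\mathcal N(0,hI)$ until acceptance, accepting with probability $\min\{1,\Lambda(y+w,T+h)/(e\,\Lambda(y,T))\}$.
>    - Set $y\leftarrow y+w$ and $T\leftarrow T+h$.
> 2. Let $B=B(y/T,1/R)$ and choose $z_0\in B\cap\mathcal C$.
> 3. Propose $z$ from the normalized restriction of $\nu_{y,T}$ to $B$ until acceptance, accepting with probability $p(z)/(e^4p(z_0))$. Return $z$.
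>
> Acceptance probabilities are computed within $e^{-\ell}$. If $\nu(B)=0$, or if a rejection loop exceeds $K\ell$ trials, return a fixed point of $\mathcal C$.

**Theorem 1** [Conservation laws for every prior]. Let $\nu$ be $r$-symmetric, let $0<\varepsilon<1/2$, and set
$$
L=r\Big(\frac{R^2}{\sigma^2}+\log\frac d\varepsilon\Big).
$$
Algorithm 1 always returns a point of $\mathcal C$. It has error $\varepsilon$ and makes at most $d^2(KL)^{r+10}$ score calls of accuracy $e^{-KrL}$.

### 3.3 Computational cost and score accuracy

**Other operations.** Besides score calls and vector arithmetic, the algorithm manipulates power series in $r+2$ variables, up to degree $O(L)$ in each. It also integrates and samples known measures, which symmetry reduces to at most $r+2$ variables. For Example 2.1 they reduce to one variable.

**Accuracy.** For mass and energy, Theorem 1 uses $O(R^2/\sigma^2+\log(d/\varepsilon))$ correct bits of each score. This is far more than a trained network provides, but the requirement belongs to the problem.

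**Theorem 2** [Necessary accuracy]. Let $d\ge K$ and $R\ge K\sigma\sqrt d$. Let $\nu$ be uniform on $\{z:\sum_i z_i=0,\ |z|=R\}$. With scores of accuracy $\exp(-R^2/(20\sigma^2))$, every sampler of error $1/4$ has cost at least $e^{d/K}$.

In this regime, with $R/\sigma$ polynomial in $d$, it follows that $\Theta(R^2/\sigma^2)$ bits are necessary and sufficient for polynomial cost.

## 4 Complexity analysis for general constraints

We now fix a constraint manifold and let $\sigma$ tend to zero. Proofs of all results are in Appendix A.

### 4.1 The classification

**Assumptions.** The set $\mathcal C\subset B_1$ is a compact connected real-analytic submanifold without boundary, of dimension $1\le n\le d-1$. The measure $\nu$ is its normalized surface measure, and $R=2$.

Let $Q_{\mathcal C}(\sigma)$ be the least cost of a sampler of error $1/4$ with exact scores. For a unit normal $\theta$ at $z\in\mathcal C$, let $S_{z,\theta}$ be the shape operator. Its $n$ eigenvalues are the principal curvatures in direction $\theta$.

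**Definition 2** [Spherical defect]. Let $\mu(\mathcal C)$ be the minimum, over all $(z,\theta)$, of the largest multiplicity of an eigenvalue of $S_{z,\theta}$. The *spherical defect* of $\mathcal C$ is
$$
k(\mathcal C)=\min\{n,\ d-\mu(\mathcal C)\}.
$$

**Theorem 3** [Classification]. Write $k=k(\mathcal C)$. There is $\sigma_0(\mathcal C)>0$ such that, for all $\sigma<\sigma_0(\mathcal C)$,
$$
\sigma^{-k/8}\le Q_{\mathcal C}(\sigma)\le\sigma^{-25k}.
$$

**Example 4.1.** A round sphere of codimension $m\le d/2$ has $k=m$. For $d\ge3$, the boundary of a thin tube around a simple closed analytic curve has $k=2$, although it may have no symmetry. An ellipsoid with distinct axes has $k\ge d-2$ by eigenvalue interlacing, although it is defined by one equation.

### 4.2 Fooling sets and families of spheres

The Gaussian kernel factorizes over every orthogonal decomposition of $\mathbb R^d$. The lower bound exploits constraints that interact badly with one such decomposition.

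**Definition 3.** Points $x_1,\dots,x_N\in\mathcal C$ form a *$\Delta$-fooling set* if there is an orthogonal projector $\Pi$ such that, for all $i\ne j$, the point
$$
x_{ij}=\Pi x_i+(I-\Pi)x_j
$$
belongs to $B_R$ and is at distance at least $\Delta$ from $\mathcal C$.

**Proposition 3** [Fooling sets force score calls]. Let $(\mathcal C,\nu)$ be any constraint, not necessarily a manifold. Suppose that it has a $\Delta$-fooling set of size $N\ge2$ with
$$
\nu(B(x_i,\Delta/4))\ge10^5N^3e^{-3\Delta^2/(32\sigma^2)}\quad\text{for all }i. \tag{4.1}
$$
Then the cost $Q$ of any sampler of error $1/4$ with exact scores satisfies $2(d+1)Q+1\ge N/2$.

Under the assumptions of Section 4.1, the defect controls both the fooling sets of $\mathcal C$ and the spheres that it contains.

**Proposition 4** [Large defect]. There are $a>k/8$ and $c>0$ such that $\mathcal C$ has a $\Delta$-fooling set of size at least $c\Delta^{-a}$ for all small $\Delta$.

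**Proposition 5** [Small defect]. Suppose that $n>3k$. For every $\delta\in(0,1)$, there are $O_{\mathcal C}(\delta^{-(k-1)})$ round spheres of dimension $d-k$, all contained in $\mathcal C$, whose $\delta$-neighborhoods cover $\mathcal C$.

Theorem 1 applies to each of these spheres, and a rejection step combines the results.

## 5 Application to physically constrained generative modeling

### 5.1 Fields with conserved mass and energy

**Constraint.** Blanke et al. (2025) prescribe the energy of a stationary field, and the mass and energy of a solution of the Burgers equation. In the coordinates of the field, both constraints are $1$-symmetric.

**Results.** For any diffusion model of bounded data in those coordinates, Theorem 1 gives cost $O\big(d^2(R^2/\sigma^2+\log(d/\varepsilon))^{11}\big)$. The same bound holds if mass and energy are restricted to intervals. Each additional linear measurement raises $r$ by at most one.

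### 5.2 Latent energy and obstacle avoidance

**Constraint.** With a linear decoder $A$, the physical energy of a latent state is $z^\top Gz$, where $G=A^\top A$. Its level sets are ellipsoids.

**Results.** The next bound is uniform in the dimension and holds at a constant noise level.

**Theorem 4** [Ellipsoids]. Fix $\kappa>1$ and $\gamma>0$. Let $d$ be even, and let the eigenvalues $\kappa\ge\lambda_1\ge\dots\ge\lambda_d\ge1$ of $G$ satisfy $\lambda_a-\lambda_{a+d/2}\ge\gamma$ for $a\le d/2$. Set $R=2\sqrt d$. Consider any of the constraints
$$
\{z^\top Gz=d\},\qquad\{z^\top Gz\le d\},\qquad\{z\in B_R:z^\top Gz\ge d\},
$$
with surface measure in the first case and volume in the others. There is $c=c(\kappa,\gamma)>0$ such that, if $\sigma\le c$ and $d\ge1/c$, every sampler of error $1/4$ with exact scores has cost at least $e^{cd}$.

The constant $\kappa$ may be arbitrarily close to one. For $G=I$, all three constraints have polynomial cost by Theorem 1.

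### 5.3 Low-rank quadratic rewards

**Constraint.** A soft penalty on a few linear measurements is a tilt $e^{x^\top Ax}$, with $A$ negative semidefinite and of low rank. Moitra et al. (2026a) prove that sampling this tilt is NP-hard already in rank one. They note that their result does not exclude polynomial dependence on $\|A\|$.

**Results.** Theorem 1 gives this dependence for the number of score calls.

**Corollary 2.** Let $A$ be symmetric, of fixed rank and arbitrary signature, and let $R\ge1$. Given exact scores at all positive noise levels, one can sample within Wasserstein distance $W_2\le\varepsilon$ of the law proportional to $e^{x^\top Ax}p_0(dx)$, using $\mathrm{poly}(d,R,\|A\|,1/\varepsilon)$ calls.

## 6 Related work

**Constrained diffusion.** Christopher et al. (2024), Blanke et al. (2025) and Rochman-Sharabi and Louppe (2026) enforce constraints during generation. The split law of Section 2 is of the type introduced by Vono et al. (2019). Convergence bounds on non-convex sets depend on isoperimetric or spectral constants of the constrained target (Jeon et al., 2025; Vempala and Wibisono, 2026; Ni et al., 2026). Theorem 1 involves no such constant.

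**Exponential tilts.** Bruna and Han (2024) use denoisers to sample Gaussian tilts of a prior. The closest results are those of Moitra et al. (2026a,b), who treat linear rewards, low-rank positive semidefinite rewards and convex low-dimensional rewards through positive mixtures of linear tilts. We use signed mixtures and treat the noise level as a multiplier for energy. Recovering constrained counts by interpolating a partition function is classical (Valiant, 1979). The outer loop of Algorithm 1 is stochastic localization (Eldan, 2013; El Alaoui et al., 2022). Rejection steps for high-accuracy diffusion sampling appear in Chen et al. (2026).

**Lower bounds.** Gupta et al. (2024) prove cryptographic hardness of diffusion posterior sampling, and Xun and Price (2026) study query lower bounds for unconditional sampling. Proposition 3 adapts fooling sets from communication complexity (Kushilevitz and Nisan, 1997) to the matrix-vector query model (Sun et al., 2019). The link between repeated principal curvatures and spheres is classical (Cecil and Ryan, 2015).

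## 7 Conclusion

For compact analytic equality constraints, the cost of conditioning an arbitrary diffusion model is governed by the spherical defect. Mass and energy are inexpensive because their multipliers correspond to the two arguments of the score, position and noise level. Convexity does not decide the cost, since a sphere can be easy while a solid ellipsoid is exponentially hard.

The positive results need highly accurate scores, and Theorem 2 shows that polynomial guarantees at ordinary network accuracy need further assumptions. The exact exponent in Theorem 3 remains open, as does a classification of general inequality constraints.

## A Proofs

In Sections A.1–A.4, we rescale so that $\sigma=1$.

### A.1 Proof of Proposition 1

Let $Y(x)=\langle v,x\rangle+s|x|^2$, so that $|Y|\le H$ on $B_R$. Then
$$
\log M(v,s)=\int_0^1\varphi(a)\,da,
\qquad
\varphi(a)=\frac{\mathbb E_\pi[Ye^{aY}]}{\mathbb E_\pi[e^{aY}]}.
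$$
For $|\operatorname{Im}a|\le1/H$, the real part of the denominator is at least $\cos(1)\,\mathbb E_\pi e^{(\operatorname{Re}a)Y}$. Hence $\varphi$ is holomorphic and bounded by $2H$ on this strip.

The $q$-point Gauss–Legendre rule on $[0,1]$ has positive weights summing to one. For a function that is holomorphic and bounded by $B$ on the Bernstein ellipse of parameter $\varrho\in(1,2]$, its error is $O(B\varrho^{-2q}/(\varrho-1))$ (Trefethen, 2013, Chapter 19). We may take $\varrho=1+1/H$. Thus $q=O(H\log(H/\xi))$ nodes give error at most $\xi/2$.

At a node $a$, write $m=\nabla_v\log M(av,as)$. The Jacobian of $m$ in the first argument is the tilted covariance, so
$$
\varphi(a)=\langle v,m\rangle+s\,(|m|^2+\operatorname{div}m).
$$
By (3.1), one call gives $m$ within $2\zeta$. The second derivatives of $m$ are third central moments, bounded by $8R^3$. Forward differences of step $\sqrt\zeta$ therefore give $\operatorname{div}m$ within $O(dR^3\sqrt\zeta)$, using $d$ more calls. For the stated $\zeta$, the error at each node is at most $\xi/2$. ∎

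### A.2 Proofs of Proposition 2 and Corollary 1

Let $U$ be an $r\times d$ matrix whose nonzero rows form an orthonormal basis of the subspace in Definition 1. Write $z_\perp=z-U^\top Uz$.

Let $\omega_1$ be one coordinate of a uniform unit vector in $\ker U$, or zero if $\ker U=\{0\}$. The function $\Phi(b)=\mathbb E\cosh(\omega_1\sqrt b)$ is entire, and $|\Phi(b)|\le e^{\sqrt{|b|}}$. Define an entire function on $\mathbb C^r\times\mathbb C$ by
$$
F(u,b)=\int e^{u^\top Uz}\,\Phi\Big(|z_\perp|^2\big(b-\textstyle\sum_i u_i^2\big)\Big)\,\nu(dz).
$$
Averaging over the direction of $z_\perp$ shows that $F(Ux,|x|^2)=\int e^{\langle x,z\rangle}\nu(dz)$.

Now change variables:
$$
\widetilde F(\chi_0,\dots,\chi_r)=F\Big(\big(8\sqrt J\log(1+\chi_i)\big)_{i=1}^r,\ 8J\log(1+\chi_0)\Big).
$$
On the polydisc $|\chi_i|\le1/2$, we have $|u|\le8\sqrt{rJ}$ and $|b-\sum u_i^2|\le72rJ$. Hence
$$
|\widetilde F|\le e^{17R\sqrt{rJ}}\le e^{0.17J}.
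$$
By Cauchy's estimate, the coefficient of $\chi^\beta$ has modulus at most $e^{0.17J}2^{|\beta|}$. These coefficients are real.

A point $x\in B_R$ corresponds to
$$
\chi_0=e^{|x|^2/(8J)}-1,\qquad \chi_i=e^{(Ux)_i/(8\sqrt J)}-1,
$$
all of modulus at most $1/4$. Discarding the monomials in which some exponent exceeds $J$ changes the value by at most
$$
e^{0.17J}(r+1)2^r2^{-J}\le e^{-J/2}\le\xi e^{-R^2}.
$$
Expand the remaining monomials by the binomial theorem. This gives (3.2), with $\alpha\in\{0,\dots,J\}^{r+1}$ and
$$
s_\alpha=\frac{\alpha_0}{8J},\qquad
v_\alpha=\frac{U^\top(\alpha_1,\dots,\alpha_r)}{8\sqrt J},\qquad
\sum_\alpha|c_\alpha|\le e^{0.17J}4^{(r+1)(J+1)}.
$$
This proves Proposition 2.

For Corollary 1, let $\nu'$ be the normalization of $e^{-|z|^2/2}\nu$. By (3.1), the desired number is a known multiple of $\mathbb E_\pi\int e^{\langle x,z\rangle}\nu'(dz)$, which is at least $e^{-R^2}$. Proposition 2 approximates this expectation by $\sum_\alpha c_\alpha M(v_\alpha,s_\alpha)$, to relative error $\xi$.

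Each $M(v_\alpha,s_\alpha)$ is at most $e^J$. It therefore suffices to compute their logarithms within $e^{-KrJ}$. Proposition 1, with $H=J$, does so using $O(drJ^2)$ calls per term. Since $r\le J$, the stated bounds follow. ∎

### A.3 Proof of Theorem 1

Consider the ideal process
$$
Z\sim p_{\mathcal C},\qquad y_0=0,\qquad y_{i+1}=y_i+hZ+\sqrt h\,g_i,
$$
where the $g_i$ are independent standard Gaussians. Given $y_0,\dots,y_i$, the law of $Z$ is proportional to $p\,\nu_{y_i,ih}$. The next increment therefore has density
$$
\mathcal L(w)=\mathbb E\big[e^{\langle w,Z\rangle-h|Z|^2/2}\mid y_i\big]
=\frac{\Lambda(y_i+w,(i+1)h)}{\Lambda(y_i,ih)}
$$
with respect to $\mathcal N(0,hI)$.

Under this Gaussian, Jensen's inequality gives $\mathbb E\mathcal L^\ell\le e^{\ell^2hR^2/2}=e^{\ell/2}$. Consequently,
$$
\mathbb E[\mathcal L\,\mathbf 1_{\mathcal L>e}]\le e^{1-\ell/2}.
$$
With exact acceptance probabilities, Step 1 draws from the density proportional to $\min(\mathcal L,e)$. This law is within $e^{1-\ell/2}$ of the ideal increment law, and each trial succeeds with probability at least $1/4$.

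At time $T=Nh\ge10dR^2\ell$, the difference $y_N/T-Z$ has law $\mathcal N(0,I/T)$. Thus $Z\in B$ except with probability at most $e^{-\ell}$. Restricting the final posterior to $B$ costs at most this amount in total variation, on average.

On $B_R$, we have $|\nabla\log p|\le2R$. Hence $p(z)/p(z_0)\in[e^{-4},e^4]$ for $z\in B\cap\mathcal C$. Step 3 is therefore an exact rejection sampler for the restricted posterior, with success probability at least $e^{-8}$ per trial.

Capping the loops and approximating the acceptance probabilities add $O(N\ell e^{-\ell})$ to the error. The total error is $O(N\ell e^{-\ell/2})\le\varepsilon$.

There are $O(N\ell)=O(dL^5)$ evaluations of $\Lambda$. Apply Corollary 1 with $r+1$ in place of $r$ and $\xi=e^{-\ell}/K$, so that $J=O(L)$. Each evaluation uses $d(KL)^{r+5}$ calls of accuracy $e^{-KrL}$. The density ratios in Step 3 follow from (3.1) and Proposition 1 at smaller cost. ∎

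### A.4 Proof of Theorem 2

After a rotation, $\mathcal C=\{z_1=0,\ |z|=R\}$. Write $v_\perp$ for the last $d-1$ coordinates of a vector $v$. Let $b$ be uniform on $\{|x|=R,\ |x_1|=4R/5\}$. For $u\in\mathcal C$, set
$$
p_0^u=(1-\eta)b+\eta\delta_u,\qquad\eta=e^{-R^2/10}.
$$
We use two standard cap estimates. A cap of fixed angular radius has measure at least $e^{-Kd}$. For fixed $v$ and uniform $u$,
$$
\mathbb P\big(\langle v,u\rangle>R|v_\perp|/2\big)\le e^{-(d-1)/8}. \tag{A.1}
$$

*The target reveals $u$.* The support of $b$ is at squared distance $4R^2/5$ from $\mathcal C$. Omitting the Gaussian normalizing constant, the target gives mass at most $e^{-2R^2/5}$ to $\{|z-u|\ge R\}$. It gives mass at least $\eta e^{-R^2/8-Kd}$ to $B(u,R/2)$. If $R^2/d$ is large enough, a target sample satisfies $|z-u|<R$ with probability at least $0.99$. On $\mathcal C$, this means $\langle z,u\rangle>R^2/2$.

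*The scores hide $u$.* All points in the support of $p_0^u$ have the same norm. The posterior at $(y,t)$ is therefore the linear tilt by $v=y/t$. Restricting to $x_1v_1\ge0$ and a fixed cap about $v_\perp$ gives
$$
\mathbb E_b e^{\langle v,x\rangle}\ge e^{-Kd}e^{R|v_\perp|/2}.
$$
Outside the event in (A.1), the posterior weight of $u$ is at most $2\eta e^{Kd}$. The scores of $b$ and $p_0^u$ then differ by at most $4R\eta e^{Kd}\le e^{-R^2/20}$.

Let the oracle return the score of $b$ whenever that answer is admissible. Run the sampler on the scores of $b$, independently of $u$. Except with probability $(Q+1)e^{-(d-1)/8}$, neither its $Q$ queries nor its output satisfy the event in (A.1). In that case its run on $p_0^u$ is identical, and its output is not a point of $\mathcal C$ at distance less than $R$ from $u$. Error $1/4$ thus requires $(Q+1)e^{-(d-1)/8}\ge0.74$. ∎

### A.5 Proof of Proposition 3

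Set $x_{ii}=x_i$, $s=1/(10N)$ and $\eta=s/10$. Let $W$ be an $N\times N$ matrix with independent $\mathcal N(1,s^2)$ entries off the diagonal. Under $\mathbb P_0$, its diagonal is zero. Under $\mathbb P_i$, its only nonzero diagonal entry is $W_{ii}=\eta$.

By Chebyshev's inequality, all off-diagonal entries lie in $[0,2]$ with probability at least $0.99$. On this event, define the prior
$$
p_0\propto\sum_{a,b}W_{ab}\,\delta_{x_{ab}}.
$$

*A sample identifies $i$.* The open balls $D_i$ of radius $\Delta/2$ about $x_i$ are disjoint, since $|x_i-x_j|\ge|x_{ij}-x_j|\ge\Delta$. Under $\mathbb P_i$, the unnormalized target mass outside $D_i$ is at most $2N^2e^{-\Delta^2/(8\sigma^2)}$. By (4.1), its total mass is at least
$$
\eta\,e^{-\Delta^2/(32\sigma^2)}\,\nu(B(x_i,\Delta/4))\ge10^3N^2e^{-\Delta^2/(8\sigma^2)}.
$$
A sampler of error $1/4$ therefore satisfies
$$
\mathbb P_i(\text{output}\in D_i)\ge0.99\,(0.998-0.25)>0.7. \tag{A.2}
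$$

*Scores reduce to matrix-vector products.* For a call at $(y,t)$, set
$$
f_a(y)=e^{-|\Pi(y-x_a)|^2/(2t)},\qquad g_b(y)=e^{-|(I-\Pi)(y-x_b)|^2/(2t)}.
$$
Then $p_t(y)\propto f^\top Wg$. The score is determined by $Wg$ and the $d$ vectors $W\partial_jg$. We can thus simulate the sampler with at most $q=(d+1)Q$ products by $W$. We use the same simulation for every $W$, with arbitrary answers when a denominator vanishes and a cap of $Q$ calls.

*Few products cannot identify $i$.* Let $V$ be the span of the vectors multiplied so far, and let $P_V$ be its orthogonal projector. Fix $i$, and stop just before a product that would make $|P_Ve_i|^2>1/2$.

Write $\tilde g$ for $g$ with coordinate $i$ deleted. Until the stop, every $g\in V$ satisfies $|g_i|\le|\tilde g|$. By Gram–Schmidt, we may successively replace the queries by equivalent vectors $g^1,g^2,\dots$ for which $\tilde g^1,\tilde g^2,\dots$ are orthonormal. The functional $\tilde g\mapsto g_i$ has norm at most one, so
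$$
\sum_a(g_i^a)^2\le1.
$$

Condition on the random seed and all rows other than row $i$. Given the past, the answer of row $i$ to $g^a$ is Gaussian with variance $s^2$. Its means under $\mathbb P_i$ and $\mathbb P_0$ differ by $\eta g_i^a$. By the chain rule, the relative entropy between the stopped transcripts is at most $\eta^2/(2s^2)$. By Pinsker's inequality, their total variation distance is at most $0.05$.

Let $E_i$ be the event that the stop occurs or the output lies in $D_i$. It is determined by the stopped transcript, so (A.2) gives $\mathbb P_0(E_i)\ge0.65$.

On the other hand, $\sum_i|P_Ve_i|^2=\dim V\le q$. In any complete run, at most $2q+1$ of the events $E_i$ occur. Summing over $i$ gives $2q+1\ge0.65N$. ∎

### A.6 Proof of Proposition 4

Let $m=d-n$ and $\mu=\mu(\mathcal C)$. Choose $(z_0,\theta)$ attaining the minimum in Definition 2, and take $z_0$ as the origin of local coordinates. Near $z_0$, the manifold is the graph of a map $\phi$ from its tangent space to its normal space, with $\phi(0)=0$ and $D\phi(0)=0$. Put
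$$
\mathbf h(x)=x_{\rm normal}-\phi(x_{\rm tangent}).
$$
This map is smooth and vanishes on $\mathcal C$. Hence $\operatorname{dist}(x,\mathcal C)\ge c|\mathbf h(x)|$ near $z_0$. All mixed points below are close to $z_0$, so they belong to $B_2$.

*Using the codimension.* Let $j=\min(m,n)$. Choose orthonormal tangent vectors $e_1,\dots,e_j$ and orthonormal normal vectors $\theta_1,\dots,\theta_j$. Let $\Pi$ project onto the span of the vectors $e_a+\theta_a$, and let $x(t)\in\mathcal C$ lie above $\sum_at_ae_a$. As $s,t\to0$,
$$
\mathbf h\big(\Pi x(t)+(I-\Pi)x(s)\big)=\tfrac12\sum_a(t_a-s_a)\theta_a+o(|t-s|).
$$
A grid of mesh proportional to $\Delta$ in a fixed small ball gives a fooling set of size $\Omega(\Delta^{-\min(m,n)})$.

*Using the curvature.* Now let $j=\min\{n-\mu,\lfloor(n-1)/2\rfloor\}$, and suppose that $j\ge1$. Order the eigenvalues of $S=S_{z_0,\theta}$ as $\lambda_1\ge\dots\ge\lambda_n$, with an orthonormal eigenbasis. For $a\le j$, let $e_a$ and $f_a$ be the eigenvectors of indices $a$ and $n-j+a$. No multiplicity exceeds $\mu\le n-j$, so
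$$
\gamma_a:=\lambda_a-\lambda_{n-j+a}>0.
$$
Since $2j<n$, there is a further eigenvector $e_0$. Let $\Pi$ project onto the span of $e_0+\theta$ and the vectors $e_a+f_a$.

The function $h=\langle\theta,\mathbf h\rangle$ has gradient $\theta$ and Hessian $-S\oplus0$ at $z_0$. Let $\mathcal C'\subset\mathcal C$ be the graph above the span of $e_0$ and all $e_a,f_a$. On this manifold of dimension $2j+1$, consider the one-form
$$
\omega_x(X)=\langle\nabla h(x),\Pi X\rangle .
$$
At $z_0$, it equals $\frac12\langle e_0,X\rangle$. Its differential is $d\omega(X,Y)=\nabla^2h(X,\Pi Y)-\nabla^2h(Y,\Pi X)$. At $z_0$, for $1\le a,b\le j$,
$$
d\omega(e_a,e_b)=d\omega(f_a,f_b)=0,\qquad d\omega(e_a,f_b)=-\tfrac12\gamma_a\delta_{ab}.
$$
Thus $\omega$ is a contact form near $z_0$, and $\operatorname{span}(e_1,\dots,e_j)$ is a Lagrangian subspace of its kernel.

By the contact Darboux theorem (Geiges, 2008, Section 2.5), every such subspace is tangent to a local $j$-dimensional submanifold on which $\omega$ vanishes. Parametrize this submanifold by $x(t)$, with $\partial_ax(0)=e_a$, and define
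$$
\Gamma(t,s)=h\big(\Pi x(t)+(I-\Pi)x(s)\big).
$$
We have $\Gamma(s,s)=0$ and $\partial_{t_a}\Gamma(s,s)=\omega(\partial_ax(s))=0$. Differentiating the second identity gives
$$
\partial_{t_a}\partial_{t_b}\Gamma(0,0)
=-\partial_{t_a}\partial_{s_b}\Gamma(0,0)
=\Big\langle S\frac{e_a+f_a}2,\frac{e_b-f_b}2\Big\rangle
=\frac{\gamma_a}4\delta_{ab}.
$$
By Taylor's theorem, $\Gamma(t,s)\ge c|t-s|^2$ near zero. A grid of mesh proportional to $\sqrt\Delta$ gives a fooling set of size $\Omega(\Delta^{-j/2})$.

*Choosing the construction.* If $m>k/8$, then $\min(m,n)>k/8$, and the first construction suffices. Otherwise $k\ge8$, $n-\mu\ge k-m\ge7k/8$, and $\lfloor(n-1)/2\rfloor\ge(k-2)/2\ge3k/8$. The second construction then has exponent at least $3k/16$. ∎

### A.7 Proof of Proposition 5

We use two classical results.

**(a)** Suppose that a hypersurface in Euclidean space has a continuous principal curvature of constant multiplicity $\mu\ge2$. Then its eigenspaces define a smooth foliation, the curvature is constant on each leaf, and each leaf is an open subset of a round $\mu$-sphere or an affine $\mu$-plane (Cecil and Ryan, 2015, Chapter 2).

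**(b)** Compact real-analytic submanifolds are definable in the o-minimal structure $\mathbb R_{\rm an}$. Definability is preserved by first-order constructions, including differentiation. If all nonempty fibers of a definable map have dimension at least $\mu$, then the dimension of its image is at most that of its domain minus $\mu$ (van den Dries and Miller, 1996). A bounded definable set of dimension $j$ is covered by $O(\delta^{-j})$ balls of radius $\delta$. Indeed, its closure is an analytic image of a compact $j$-dimensional manifold (Bierstone and Milman, 1988, Theorem 0.1).

Since $n>3k$, we have $\mu=d-k>2n/3$ and $\mu\ge2$.

*A dense regular set.* Let $\mathcal U$ be the unit normal bundle of $\mathcal C$, an analytic manifold of dimension $d-1$. Let $\mathcal G\subset\mathcal U$ be the nonempty set where the largest multiplicity equals $\mu$.

Having a root of multiplicity greater than $\mu$ is an algebraic condition on the characteristic polynomial. Moreover, $\mathcal U$ is either connected or has two components exchanged by $\theta\mapsto-\theta$, a map that preserves $\mathcal G$. Hence $\mathcal G$ is open and dense. On $\mathcal G$, the eigenvalue $\lambda$ of multiplicity $\mu>n/2$ is the median eigenvalue, so it is continuous.

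*Spheres in $\mathcal C$.* For a small fixed $\epsilon>0$, the points $x=z+\epsilon\theta$ form a hypersurface with unit normal $\theta$. Its principal curvatures are $\lambda_i/(1-\epsilon\lambda_i)$, together with $-1/\epsilon$ in the remaining directions. Over $\mathcal G$, the curvature $\bar\lambda=\lambda/(1-\epsilon\lambda)$ has constant multiplicity $\mu$, so (a) applies.

Along a leaf, $d\theta=-\bar\lambda\,dx$, and therefore $dz=(1+\epsilon\bar\lambda)\,dx$. The factor is constant and positive. The image of the leaf in $\mathcal C$ is thus an open piece of a round $\mu$-sphere or a $\mu$-plane.

Since $\mathcal C$ is closed and analytic, the identity theorem shows that it contains the whole sphere or plane. Compactness excludes the plane. Every $(z,\theta)\in\mathcal G$ therefore determines a round $\mu$-sphere in $\mathcal C$ through $z$.

*Counting the spheres.* Encode a sphere by its center, its radius and the projector onto the direction of its affine span. The Hausdorff distance between our spheres is at most a constant times the distance between their codes.

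The map from $\mathcal G$ to codes is definable. Indeed, a round sphere is determined by one point, its tangent space there and its mean curvature vector there. For a leaf, these are given by the eigenprojector and its first derivatives.

This map is bounded and constant on the $\mu$-dimensional leaves. By (b), its image has dimension at most $d-1-\mu=k-1$. We can therefore select $O_{\mathcal C}(\delta^{-(k-1)})$ spheres of the family that approximate every other one within Hausdorff distance $\delta/2$. The family covers a dense subset of $\mathcal C$, which proves the claim. ∎

### A.8 Proof of Theorem 3

Constants in this proof may depend on $\mathcal C$.

*Lower bound.* Apply Proposition 4 with $\Delta=\sigma\log(1/\sigma)$. The points are $\Delta$-separated, so $N\le(3/\Delta)^d$. Also $\nu(B(x_i,\Delta/4))\ge c\Delta^n$. The exponential in (4.1) decays faster than every power of $\sigma$, so (4.1) holds for small $\sigma$. Proposition 3 gives $Q_{\mathcal C}(\sigma)\ge c\Delta^{-a}\ge\sigma^{-k/8}$.

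*Upper bound.* Set $\delta=\sigma^2/6$. If $n>3k$, let $S_1,\dots,S_N$ be the spheres of Proposition 5. Otherwise, let them be the single points of a $\delta$-net of $\mathcal C$, so that $N=O(\delta^{-3k})$.

Let $\nu_j$ be the uniform measure on $S_j$, scaled to give mass one to every $\delta$-ball centered on $S_j$. Define
$$
\bar\nu=\sum_j\nu_j,\qquad D(z)=\bar\nu(B(z,2\delta)),\qquad V(z)=\nu(B(z,2\delta)).
$$
The set $S_j\cap B(z,2\delta)$ is covered by $5^d$ balls of radius $\delta$ centered on $S_j$. Together with the covering property, this gives $1\le D(z)\le5^dN$ for $z\in\mathcal C$. Also $V(z)$ is of order $\delta^n$, uniformly on $\mathcal C$.

Draw $z'$ from the law proportional to $p\bar\nu$. Then draw $z$ from $\nu$ conditioned on $B(z',2\delta)$, and accept with probability
$$
\frac{p(z)}{e\,p(z')}\cdot\frac{V(z')}{\sup_{\mathcal C}V}\cdot\frac1{D(z)}.
$$
Since $|\nabla\log p|\le3/\sigma^2$ on $B_1$, this probability lies in $[c/N,1]$. The law of an accepted point is proportional to
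$$
\frac{p(z)\nu(dz)}{D(z)}\int\mathbf 1_{|z-z'|\le2\delta}\,\bar\nu(dz')=p(z)\nu(dz).
$$
It thus suffices to perform $O(N)$ trials, each with error at most a small constant times $1/N$.

In the case of points, we need $O(N)$ density ratios. By Proposition 1, each costs $O(\sigma^{-2}\log(1/\sigma))$ calls. The total is $O(\sigma^{-6k-3})$.

In the case of spheres, each $\nu_j$ is $k$-symmetric. To see this, let $c_j$ be the center of $S_j$ and $E_j$ the direction of its affine span. The orthogonal group of $E_j\cap c_j^\perp$ preserves $S_j$, and this subspace has dimension at least $d-k$.

Corollary 1 gives the $N$ mixture weights $\int p\,d\nu_j$ up to a common factor, and Theorem 1 samples the chosen component. Each operation costs $O(\sigma^{-2(k+10)})$ calls. Since $N=O(\sigma^{-2(k-1)})$, the total is $O(\sigma^{-4k-18})$.

Both totals are at most $\sigma^{-25k}$ for small $\sigma$. ∎

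### A.9 Proof of Theorem 4

Constants may depend on $\kappa$ and $\gamma$. Let $e_a,f_a$ be orthonormal eigenvectors for $\lambda_a,\lambda_{a+d/2}$, and let $\Pi$ project onto the span of the vectors $e_a+f_a$.

A greedy selection and Hoeffding's inequality give a set of at least $e^{d/16}$ vectors $s\in\{\pm1\}^{d/2}$ at pairwise Hamming distance at least $d/8$. Define
$$
x(s)=\varrho\sum_as_ae_a,\qquad \varrho^2\sum_{a\le d/2}\lambda_a=d.
$$
Then $2/\kappa\le\varrho^2\le2$ and $x(s)^\top Gx(s)=d$. The mixed points are
$$
\Pi x(s)+(I-\Pi)x(s')=\varrho\sum_a\Big(\frac{s_a+s'_a}2e_a+\frac{s_a-s'_a}2f_a\Big).
$$
They have norm at most $\sqrt d$. For $s\ne s'$, their quadratic form is at most $d(1-\gamma/(4\kappa))$.

The function $\sqrt{z^\top Gz}$ is $\sqrt\kappa$-Lipschitz. We therefore have a $\Delta$-fooling set for the first and third constraints, with $\Delta=c_1\sqrt d$. For the second constraint, use $x(s)=\varrho\sum_as_af_a$, with $\varrho$ again chosen so that $x(s)^\top Gx(s)=d$. The mixed points then have quadratic form at least $d(1+\gamma/(4\kappa))$, and the same conclusion follows.

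In each case, $\nu(B(x(s),\Delta/4))\ge e^{-c_2d}$:

- The ellipsoidal surface is a bi-Lipschitz image of a sphere, with constant $\sqrt\kappa$.
- For the solid ellipsoid, contract it toward $x(s)$ by a constant factor.
- For the exterior, convexity places at least half of the ball outside the ellipsoid.

Since $N\le2^d$, condition (4.1) holds when $\sigma$ is below a constant. Proposition 3 completes the proof. ∎

### A.10 Proof of Corollary 2

Apply Theorem 1 with $\mathcal C=B_{2R}$ and $\nu(dz)\propto e^{z^\top Az}dz$. This measure is symmetric about the range of $A$, in the sense of Definition 1. For a small $\eta>0$, use error $\eta$ and noise level
$$
\sigma=\frac{\eta}{R(1+\|A\|)\sqrt d}.
$$
Let $x$ have the desired tilted law, and let $z=x+\sigma g$, where $g$ is an independent standard Gaussian. The law $p_{\mathcal C}$ is the $z$-marginal after reweighting by
$$
w=e^{z^\top Az-x^\top Ax}\,\mathbf 1_{|z|\le2R}.
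$$
On $\{|z|\le2R\}$, the exponent has modulus at most $3R\|A\|\sigma|g|\le3\eta|g|/\sqrt d$. The complementary event has probability at most $\eta$. Hence $\mathbb E|w-1|=O(\eta)$.

The output can therefore be coupled to equal $x+\sigma g$ except with probability $O(\eta)$. It is always within $3R$ of $x$. Its squared Wasserstein error is $O(R^2\eta)$, and taking $\eta=\varepsilon^2/(KR^2)$ finishes the proof. ∎
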